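# Lock-In and Basin Geometry of Multi-Task Learning Under AI Delegation

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Vishnoi showed that a learner who adaptively delegates one task to an AI ends in mastery or in dependence, according to the side of a single curve on which the learner starts. They left open what happens when many tasks share skills. We study any number of tasks, skills and ordered levels of assistance, with asymmetric transfer and an AI whose capability may change by a finite total amount. We assume diagonally dominant skill dynamics, a regularity condition on the interactions, and no exact ties.

When all transfer is positive, almost every learner converges to a pure division of labor. Each threshold of assistance on each task has at most one separatrix, a monotone Lipschitz hypersurface. On compact sets of interior initial states, the volume still unsettled at time $T$ is $O(T^{-\gamma})$ for an explicit $\gamma>0$. For $n$ two-level tasks and a fixed tie margin, the worst-case exponent is $2^{-\Theta(n)}$, and exceptional learners can cycle forever. With substitution effects and acyclic skill prerequisites, a sign pattern of interactions guarantees almost-everywhere lock-in if and only if it has no negative directed cycle.

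## 1 Introduction

A person who hands a task to an AI system stops practicing it. Huang and Vishnoi [11] turned this observation into a planar differential equation for a skill level and a delegation level. Their main result is geometric: one monotone curve separates the learners who reach mastery from those who become dependent.

Actual work consists of many tasks that draw on common skills. Delegating one task weakens skills needed for a second, which makes the second more attractive to delegate. These effects need not be symmetric. Writing code may train a person to review code much more than reviewing trains them to write it. Huang and Vishnoi name multiple tasks, with transfer and substitution, as an open direction [11, Section 9].

Planar methods do not reach this setting. A wave of delegation can travel around a network of tasks, with skills recovering behind it and decaying ahead of it. We therefore ask: *When tasks are delegated separately but share skills, does a learner still settle into a definite division of labor, what determines it, and how long does settling take?*

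**Related work.** The closest work is [11] and its revision [12]. The revision observes that the planar system is cooperative. As robustness checks, it also considers several skills under one common delegation level, and an improving AI. Other recent models study skill erosion and AI adoption in populations [4, 13, 14]. We know of no published global convergence theorem for task-by-task delegation with transfer.

Hirsch [8] proved almost-everywhere convergence of bounded orbits in irreducible cooperative systems. Takáč [16] placed the unstable points of strongly monotone systems on countably many Lipschitz hypersurfaces. These theorems are the model for our statements, but they do not apply here. The attractors of delegation dynamics lie on the boundary of the state space, where irreducibility fails, and in logarithmic coordinates the relevant orbits are unbounded. The difficulty is to show that cycles along the boundary attract only a null set.

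We borrow three ideas.

- Comparing a positive solution of the linearized equation with the velocity is classical for monotone systems [8, 15]. Treating a subsystem through its monotone response to inputs follows Angeli and Sontag [2].
- Replicator dynamics near a boundary cycle are approximately invariant under rescaling of time [5, 10].
- The link between negative cycles and oscillation goes back to Thomas [17]. Angeli, Hirsch and Sontag [1] reduce systems without negative cycles to cascades of cooperative systems.

With no skill variables, our model includes replicator dynamics in finite supermodular games with totally ordered actions. Cooperative methods have been applied to stochastic fictitious play in such games [3, 9], where the limits are interior. Hirota uses cooperative comparison systems to certify parts of replicator basins [6], and shows that basin volumes in general games can be noncomputable [7].

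**Our contributions.** All results assume conditions (A1)–(A3) of Section 2: diagonal dominance, regularity and no ties. The AI may change over time with finite total variation.

- *Basin geometry.* Under positive transfer, the initial states that fail to lock in form a union of monotone Lipschitz hypersurfaces, at most one for each threshold of assistance. The side of each hypersurface decides the corresponding outcome (Theorem 3.1).
- *A settling rate.* Under positive transfer, the unsettled volume in a compact set of interior states decays at least as a power of time, with an explicit exponent (Theorem 3.2).
- *Sharpness.* On a large ring of $n$ tasks, some learners cycle forever, and the best exponent is $2^{-\Theta(n)}$ (Theorem 3.3).
- *Substitution.* Almost-everywhere lock-in persists for every sign pattern without a negative directed cycle. One negative cycle through a task can destroy it (Theorem 4.1).

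## 2 Model

**Skills and delegation.** There are $m$ skills $\theta_k\in[0,1]$, and $u_k=1-\theta_k$ is the *skill gap*. Each task $i\in[n]$ has assistance levels $0,\dots,r_i$ with $r_i\ge1$, ordered from unaided work to full delegation. The learner uses level $a$ with probability $p_{ia}$. The state space $\Omega$ is the product of $[0,1]^m$ and $n$ simplices.

A *pure profile* $S$ selects one level $S_i$ for each task. We identify it with the corresponding value of $p$.

**AI capability.** The AI is described by a $C^1$ path $w(t)$ in a compact set $W\subset\mathbb R^d$ with $\int_0^\infty|\dot w|<\infty$. Its limit is $w_\infty$.

**Dynamics.** Let $G_k$ be the net forgetting rate of skill $k$, and let $\ell_{ia}$ be the loss on task $i$ at level $a$. Both are functions of $(u,p,w)$ that are $C^1$ near $\Omega\times W$. With rates $\kappa_i>0$,

$$\dot u_k=u_k(1-u_k)\,G_k,\qquad \dot p_{ia}=\kappa_i\,p_{ia}\Big(\sum_b p_{ib}\ell_{ib}-\ell_{ia}\Big).\tag{1}$$

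A *comparison* is a triple $e=(i,a,b)$ with $a<b$, and $N$ is the number of comparisons. Put

$$z_e=\log\frac{p_{ib}}{p_{ia}},\qquad V_e=\kappa_i(\ell_{ia}-\ell_{ib}),\qquad \partial_e=\partial_{p_{ib}}-\partial_{p_{ia}},\qquad y_k=\log\frac{u_k}{1-u_k}.$$

In the interior of $\Omega$, equation (1) reads $\dot y_k=G_k$ and $\dot z_e=V_e$.

**Assumptions.** The *influences* are the functions

$$\partial_{u_l}G_k\ \ (l\ne k),\qquad \partial_fG_k,\qquad \partial_{u_k}V_e,\qquad \partial_fV_e,$$

where $e,f$ range over comparisons. We assume the following throughout.

**(A1) Diagonal dominance.** $G_k\ge0$ when $u_k=0$, and $G_k\le0$ when $u_k=1$. There are weights $\omega_k>0$ such that, on $\Omega\times W$ and for every $l$,
$$\omega_l\,\partial_{u_l}G_l+\sum_{k\ne l}\omega_k\,|\partial_{u_l}G_k|\le-1.$$

Under (A1), the map $G(\cdot,S,w_\infty)$ has exactly one zero $u^S\in[0,1]^m$. Existence follows from the Poincaré–Miranda theorem. The map is injective because its Jacobian, averaged along any segment, is strictly diagonally dominant after weighting.

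**(A2) Regularity.** At $w=w_\infty$, on each face of $\Omega$ (including $\Omega$ itself), each influence either vanishes identically or has no zero in the relative interior.

This holds, for example, when the influences are polynomials with nonnegative coefficients in $u_k$, $1-u_k$ and $p_{ia}$.

**(A3) No ties.** $V_e(u^S,S,w_\infty)\neq0$ for every comparison $e$ and pure profile $S$.

We choose the unit of time so that $\max_e\max_{\Omega\times W}|V_e|=1$, rescaling $\omega$ accordingly. The *margin* is
$$\mu=\min_{e,S}|V_e(u^S,S,w_\infty)|\in(0,1].$$

The model has *positive transfer* if all influences are nonnegative on $\Omega\times W$. In words, more assistance never helps a skill, and a weaker skill never makes assistance less attractive. Any direct effects among skills or among tasks are also reinforcing. No symmetry or connectivity is required.

**Lock-in.** A learner *locks in* to $S$ if $(u,p)\to(u^S,S)$. The profile $S$ is *stable* if, for every $i$, the level $S_i$ is the unique minimizer of $a\mapsto\ell_{ia}(u^S,S,w_\infty)$.

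**Comparison with the single-task case.** Take two levels per task and write $p_i=p_{i1}$. The network version of the equation in [11] is

$$\begin{aligned}\dot\theta_k&=\theta_k(1-\theta_k)\sum_iA_{ki}\big((1-p_i)(1-\theta_k)-\Delta_kp_i\theta_k\big),\\ \dot p_i&=\kappa_ip_i(1-p_i)\Big(\sum_kC_{ik}(1-\theta_k)^2-w_i(t)\Big).\end{aligned}\tag{2}$$

The matrix $A\ge0$ records which tasks exercise which skills, and has no zero row. The matrix $C\ge0$ records which skills each task needs. The decay rates $\Delta_k$ are positive. The AI loss $w_i(t)\ge0$ may be any nonincreasing $C^1$ function.

This model has positive transfer and satisfies (A1) and (A2). Condition (A3) excludes at most $2^n$ values of each limiting AI loss. For $n=m=1$ and $A=C=1$, the excluded values are $0$ and $1$, exactly as in [11, Theorem 3.1].

## 3 Theoretical results

A *threshold* is a comparison of adjacent levels, $j=(i,a,a+1)$. There are $r=\sum_i r_i$ thresholds. Let $P_j=\sum_{b>a}p_{ib}$ be the probability of assistance above threshold $j$. For two-level tasks, thresholds are simply tasks and $P_j$ is the delegation level.

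We write an interior state as $x=(y,z)\in\mathbb R^{m+r}$, where $z$ lists the threshold coordinates. Let $\mathbf 1$ have all $y$-coordinates $0$ and all $z$-coordinates $1$. Moving along $\mathbf 1$ raises initial reliance on every task.

**Theorem 3.1 (One separatrix per threshold).** *Assume (A1)–(A3) and positive transfer. For each threshold $j$ there is a function $\psi_j:\mathbb R^{m+r}\to[-\infty,\infty]$ with the following properties.*

*(a) From the initial state $x$, $P_j(t)\to1$ if $\psi_j(x)>0$, and $P_j(t)\to0$ if $\psi_j(x)<0$. In both cases the convergence is exponential.*

*(b) Either $\psi_j\equiv+\infty$, or $\psi_j\equiv-\infty$, or $\psi_j$ is finite, Lipschitz, nondecreasing in every coordinate, and satisfies $\psi_j(x+s\mathbf 1)=\psi_j(x)+s$. Thus $\Sigma_j=\{\psi_j=0\}$ is empty or is a Lipschitz graph that meets every line parallel to $\mathbf 1$ exactly once.*

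*(c) The state $x$ locks in if and only if $x\notin\bigcup_j\Sigma_j$. The profiles that occur as limits are exactly the stable ones, and their basins are open.*

*(d) Consider a second model satisfying the same assumptions, with the same skill equation and with every $V_e$ at least as large at all states and times. Then each $\psi_j$ is at least as large in the second model.*

Lasting partial reliance on a task and endless oscillation are therefore both confined to a null set. On each line parallel to $\mathbf 1$, at most $r$ initial states fail to lock in. With $n$ two-level tasks there may be $2^n$ attractors, but $n$ hypersurfaces separate all their basins. By (d), lowering the AI's loss on one task of (2) can only enlarge the region of dependence on every task.

### 3.1 Analyzing the time to lock-in

A learner is *settled at time $T$* if it locks in to some $S$ and, for all $t\ge T$ and all $i$, the level $S_i$ is the unique most probable level of task $i$.

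**Theorem 3.2 (Settling rate).** *Assume (A1)–(A3) and positive transfer, and put*
$$\gamma=(\mu/30)^{6N+4}.$$
*For every compact $K\subset\mathbb R^{m+r}$ there is a constant $C$, depending on $K$ and the model, such that*
$$\operatorname{Vol}\{x\in K: x\text{ is not settled at time }T\}\le C\,T^{-\gamma}\qquad(T\ge1).$$

The exponent is exponentially small in $N$, and this cannot be avoided. Consider a ring in which task $k-1$ exercises the skill needed for task $k$:

$$\dot u_k=u_k(1-u_k)(p_{k-1}-u_k),\qquad \dot p_k=p_k(1-p_k)(2u_k-1),\qquad k\in\mathbb Z/n\mathbb Z.\tag{3}$$

This is the skill law of (2) with $\Delta_k=1$. The learner's loss is $u_k$, the AI's loss is $1/2$, and $\kappa_k=2$. The model has positive transfer and satisfies (A1)–(A3), with $N=n$ and $\mu=1$.

**Theorem 3.3 (Cycling and slow settling).** *For every sufficiently large even $n$, system (3) has an interior trajectory with $\liminf p_k=0$ and $\limsup p_k=1$ for every $k$. Moreover, there are a compact $K\subset\mathbb R^{2n}$ and $c>0$ such that, for all large $T$,*
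$$\operatorname{Vol}\{x\in K:x\text{ is not settled at time }T\}\ge c\,T^{-2^{-n/4}}.$$

The best exponent for the ring thus lies between $30^{-6n-4}$ and $2^{-n/4}$. Almost every learner's delegation levels eventually converge exponentially fast, yet a population can remain partly unsettled for a very long time.

### 3.2 Overview of the proofs

Call $(e,t)$ a *contest* if $t\ge1$ and $|z_e(t)|\le\sqrt t$. A learner with no contests after some time locks in. Let
$$\delta_e(t)=\frac{d}{ds}\,z_e(t;x+s\mathbf 1)\Big|_{s=0}$$
be the sensitivity of $z_e(t)$ to initial reliance. The main estimate is the following.

**Lemma 3.4 (Superlinear sensitivity).** *Assume (A1)–(A3) and positive transfer. For every compact $K\subset\mathbb R^{m+r}$ there is $c>0$ such that $\delta_e(t)\ge c\,t^{1+\gamma}$ at every contest $(e,t)$ of every trajectory starting in $K$.*

**To Theorems 3.1 and 3.2.** Since $z_e$ grows at most linearly, the average of $\delta_e(t)$ along a segment of initial states is $O(t)$. By Lemma 3.4, late contests are therefore rare. Monotonicity then confines the exceptional states to one hypersurface per threshold.

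**To Lemma 3.4.** For $z_e$ to return near zero, its velocity must change. Each change is caused by earlier contests, and it passes their sensitivity on to $e$. Velocity changes can cancel, but the sensitivities add. This gives linear growth, with a strict gain whenever cancellation occurs.

We trace a contest of least normalized sensitivity back through $N$ earlier contests. Some comparison must then appear twice, which forces cancellation.

**To Theorem 3.3.** Half of the ring is delegated, and this half rotates. Each step nearly doubles the elapsed time and at most roughly doubles any perturbation. The two factors agree up to $2^{-\Omega(n)}$.

## 4 Model extensions and robustness

**Substitution effects.** Delegating one task may free time to practice another skill, so some influences may be negative. Let $\Gamma$ be a directed graph on the tasks and skills, with a sign on each edge and no loops at skills.

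An influence points from the node in whose variables we differentiate to the node whose function is differentiated. A model *has pattern $\Gamma$* if, on $\Omega\times W$, every influence along an edge weakly has the sign of that edge, and all other influences vanish. The sign of a cycle is the product of its edge signs.

**Theorem 4.1 (Sign criterion for lock-in).**

*(a) If every directed cycle of $\Gamma$ is positive, then in every model with pattern $\Gamma$ satisfying (A1)–(A3), almost every initial state locks in.*

*(b) If a negative directed cycle passes through a task, then there is a model with pattern $\Gamma$, two levels per task and a constant AI, satisfying (A1)–(A3), in which no interior state locks in.*

If the skill-to-skill edges are acyclic, as for prerequisites, every cycle passes through a task. The criterion is then necessary and sufficient.

## 5 Omitted details for ODE (1) from Section 2

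In Sections 5 and 6 we assume positive transfer. By uniqueness of solutions, the relative interior of every face of $\Omega$ is invariant, and solutions exist for all $t\ge0$. Let $B\ge1$ bound all first derivatives of $G$ and $V$ on $\Omega\times W$, and put $\|E\|=\sum_k\omega_k|E_k|$.

**Linearization.** For $f=(i,a,b)$, put $\chi_f=p_{ia}p_{ib}$. Then $\chi_f\le\exp(-|z_f|)$. From $dp_{ia}=\sum_bp_{ia}p_{ib}\,d\log(p_{ia}/p_{ib})$ we obtain, for every $C^1$ function $\Phi$ of $p$,

$$d\Phi=\sum_f\chi_f\,(\partial_f\Phi)\,dz_f.\tag{4}$$

Each $z_f$ is a sum of threshold coordinates. Hence each $P_j$ is nondecreasing in $z$, and the vector field in the coordinates $(y,z)$ has nonnegative off-diagonal derivatives. Kamke's comparison theorem [15, Chapter 3] says that such a system preserves the coordinatewise order. It also says that a solution of a pointwise larger field stays above a solution with the same initial state.

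Define the matrices
$$J_{kl}=u_l(1-u_l)\,\partial_{u_l}G_k,\quad \beta_{kf}=\chi_f\,\partial_fG_k,\quad \alpha_{ek}=u_k(1-u_k)\,\partial_{u_k}V_e,\quad \phi_{ef}=\chi_f\,\partial_fV_e .$$
All entries are nonnegative except the diagonal of $J$. Variations $\eta$ of $y$ and $\delta$ of $(z_e)_e$ satisfy

$$\dot\eta=J\eta+\beta\delta,\qquad \dot\delta=\alpha\eta+\phi\delta.\tag{5}$$

The velocities $g=G(u,p,w)$ and $v=V(u,p,w)$ satisfy

$$\dot g=Jg+\beta v+O(|\dot w|),\qquad \dot v=\alpha g+\phi v+O(|\dot w|).\tag{6}$$

For the initial variation $\mathbf 1$, we have $\eta\ge0$, and each $\delta_e$ is nondecreasing and at least $1$. Let $\Psi(t,s)$ be the propagator of $\dot E=JE$. Its entries are nonnegative for $t\ge s$. Absolute values and inequalities of vectors are taken coordinatewise.

**Lemma 5.1 (Bounds for the skill dynamics).**

*(a) If $u(0)$ is interior, then $\exp|y_k(t)|\le\exp|y_k(0)|+Bt$.*

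*(b) Along any trajectory in $\Omega$, if $\dot E=JE+\zeta$ with $E(s)\ge0$ and $\zeta\ge0$, then*
$$\|E(t)\|+\int_s^t\sum_ku_k(1-u_k)E_k\le\|E(s)\|+\int_s^t\|\zeta\|.$$
*In particular, $\int_s^t(\alpha E)_e$ is at most $B$ times the right side.*

*Proof.* The boundary signs in (A1) give $-Bu_k\le G_k\le B(1-u_k)$. Since $u_k\le\exp(y_k)$ and $1-u_k\le\exp(-y_k)$, part (a) follows. For (b), note that $E\ge0$, differentiate $\sum_k\omega_kE_k$, and apply (A1). ∎

**Lemma 5.2 (Lock-in criterion).** *An interior trajectory locks in if and only if $\int_0^\infty\sum_f\chi_f<\infty$. In that case its limit profile is stable, $p$ converges exponentially, and $(u,p)$ has finite total variation. Every stable profile has a nonempty open basin.*

*Proof.* Suppose the integral is finite. Since $|\dot p_{ia}|\le\sum_f\chi_f$, the path $p$ has finite variation. All $\chi_f$ vanish at its limit, so the limit is a pure profile $S$.

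By (6), $|g|\le E$ for a solution of $\dot E=JE+\zeta$ with $\zeta\ge0$ integrable. Lemma 5.1(b) gives $\int_0^\infty\sum_k|\dot u_k|<\infty$. Hence $u$ and $g=\dot y$ converge. By Lemma 5.1(a) the limit of $g$ is $0$, so $u\to u^S$. This argument only needs $u(0)$ to be interior.

Conversely, suppose an interior trajectory locks in to $S$. For $a\ne S_i$, the ratio $p_{ia}/p_{iS_i}$ tends to $0$. Its logarithmic derivative has a nonzero limit by (A3), and that limit must be negative. So $S$ is stable and every $\chi_f$ decays exponentially.

Now let $S$ be stable. The matrix $M=D_uG(u^S,S,w_\infty)$ has nonnegative off-diagonal entries and is Hurwitz by (A1). So there is a vector $q$ with all entries positive and all entries of $Mq$ negative. Choose $\varepsilon$ small, then $\varepsilon'$ small, and consider the neighborhood
$$|u_k-u_k^S|\le\varepsilon q_k,\qquad p_{ia}\le\varepsilon'p_{iS_i}\quad(a\ne S_i).$$
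For all large $t$, the function $G_k$ is negative on its side $u_k-u_k^S=\varepsilon q_k$ and positive on the opposite side. Also, the ratios $p_{ia}/p_{iS_i}$ decay exponentially inside it. An interior trajectory that enters it late therefore stays there and locks in.

By continuous dependence, the basin of $S$ is open. A trajectory with $p(0)=S$ and $u(0)$ interior converges to $(u^S,S)$ by the first part. Nearby interior trajectories then enter the neighborhood late, so the basin is nonempty. ∎

**Lemma 5.3 (Reliance compensates for skill).** *If every coordinate of $\tilde z(0)-z(0)$ exceeds $B\|(y(0)-\tilde y(0))_+\|$, then $\tilde z(t)\ge z(t)$ for all $t\ge0$.*

*Proof.* Apply (5) along the segment joining the two initial states. As long as $\delta\ge0$, we have $\eta(t)\ge-\Psi(t,0)\,\eta(0)_-$, where $\eta(0)_-$ is the negative part. Lemma 5.1(b) then gives
$$\delta_j(t)\ge\delta_j(0)-B\|\eta(0)_-\|>0$$
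for every threshold $j$. So $\delta$ stays positive for all time. Integrate along the segment. ∎

## 6 Omitted proofs and results from Section 3

Lemma 3.4 is proved in Section 6.4, using only Section 5.

### 6.1 Proof of Theorem 3.1: one separatrix per threshold

**Late contests are rare on every line.** Consider the initial states $x+s\mathbf 1$ with $|s|\le R$, and let $T\ge1$. If $e$ has a contest in $[T,2T]$, then $\delta_e(2T)\ge cT^{1+\gamma}$, by Lemma 3.4 and the monotonicity of $\delta_e$. On the other hand, $|\dot z_e|\le1$ gives
$$\int_{-R}^R\delta_e(2T;x+s\mathbf 1)\,ds=z_e(2T;x+R\mathbf 1)-z_e(2T;x-R\mathbf 1)\le2Rr+4T.$$
Apply Markov's inequality and sum over $e$ and over $T,2T,4T,\dots$. This yields

$$\big|\{s\in[-R,R]:\ x+s\mathbf 1\text{ has a contest at some time }t\ge T\}\big|\le CT^{-\gamma},\tag{7}$$

uniformly for $x$ in a compact set. A trajectory without contests after $T$ has $\chi_f\le\exp(-\sqrt t)$ for $t\ge T$, so it locks in by Lemma 5.2. Thus almost every point of every line parallel to $\mathbf 1$ locks in.

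**The separatrices.** Define
$$\psi_j(x)=\sup\{s:\ P_j(t)\to1\text{ from the initial state }x-s\mathbf 1\}.$$

Suppose $\psi_j(x)>0$. Choose $s\in(0,\psi_j(x))$ such that $x-s\mathbf 1$ locks in. By order preservation, $P_j\to1$ from that state, and the convergence is exponential by Lemma 5.2. The same then holds from the larger state $x$.

Suppose $\psi_j(x)<0$. Choose $s\in(\psi_j(x),0)$ such that $x-s\mathbf 1$ locks in. From that state $P_j$ does not tend to $1$, so it tends to $0$ exponentially. The same then holds from the smaller state $x$. This proves (a).

The translation identity in (b) is immediate. Lemma 5.3 gives, for all $x=(y,z)$ and $\tilde x=(\tilde y,\tilde z)$,
$$\psi_j(\tilde x)\ge\psi_j(x)-\|(z-\tilde z)_+\|_\infty-B\|(y-\tilde y)_+\|,$$
which implies the rest of (b).

For (c), observe that $\chi_f\le P_j(1-P_j)$ whenever the threshold $j$ lies between the two levels of $f$. If no $\psi_j(x)$ is zero, part (a) and Lemma 5.2 give lock-in. If $x$ locks in, a neighborhood of $x$ has the same limit, so no $\psi_j(x)$ is zero. The remaining claims of (c) are in Lemma 5.2.

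Part (d) follows from Kamke's theorem and the definition of $\psi_j$. ∎

### 6.2 Proof of Theorem 3.2: settling rate

A trajectory without contests at times $t\ge T$ locks in, and none of its $z_e$ vanishes after $T$. It is therefore settled at time $T$. Enclose $K$ in a compact cylinder with axis $\mathbf 1$, and apply (7) and Fubini's theorem. ∎

### 6.3 Proof of Theorem 3.3: cycling and slow settling

Let $n=2L$ and $\epsilon=2(2/3)^{L-1}$, with $L$ large enough that $\epsilon\le1/10$. Let $\sigma$ be the logistic function. System (3) gives $\dot y_k=p_{k-1}-u_k$ and $\dot z_k=2u_k-1$. Hence

$$\frac d{dt}(z_{k+1}+2y_{k+1})=2\sigma(z_k)-1.\tag{8}$$

**A rotating trajectory.** Start the clock at time $R$, where $R$ is large in terms of $L$. For $0\le i<L$, put $\tau_{-i}=2^{-i}R$ and $z_{-i}(R)=R-\tau_{-i}$. Put $y(R)=0$ and $z_{k+L}(R)=-z_k(R)$.

The relation $(y_{k+L},z_{k+L})=-(y_k,z_k)$ is preserved by (3). As in Lemma 5.1(a), $|y_k(t)|\le\log t$. So for $R\le s\le t$, equation (8) gives

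$$z_{k+1}(t)-z_{k+1}(s)=t-s-2\int_s^t(1-p_k)+O(\log t),\tag{9}$$

with an absolute constant.

We construct times $\tau_1,\tau_2,\dots$ with $2-\epsilon\le\tau_{j+1}/\tau_j\le3$ such that, for an absolute constant $C_0$,

$$|z_{j-i}(\tau_j)-(\tau_j-\tau_{j-i})|\le(1+iC_0)\log\tau_j\qquad(0\le i<L).\tag{10}$$

This holds for $j=0$. Assume it for $j$. Then $z_{j-1},\dots,z_{j-L+1}$ are at least $\tau_j/4$ at time $\tau_j$, and so at least $\tau_j/20$ on $[\tau_j,1.2\tau_j]$. By (9), $z_j(t)=t-\tau_j+O(\log\tau_j)$ on this interval.

Let $\tau_{j+1}$ be the first time in $[1.2\tau_j,3\tau_j]$ at which one of $z_j,\dots,z_{j-L+1}$ equals $\log\tau_j$. If there is no such time, let $\tau_{j+1}=3\tau_j$. For each of these $L$ indices $k$, we have $\int_{\tau_j}^{\tau_{j+1}}(1-p_k)=O(\log\tau_j)$, with an absolute constant.

By (9), each of $z_{j+1},\dots,z_{j-L+2}$ rises with unit slope on $[\tau_j,\tau_{j+1}]$, up to an error $C_0\log\tau_j$. So the coordinate that reaches $\log\tau_j$ is $z_{j-L+1}=-z_{j+1}$, and
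$$\tau_{j+1}=2\tau_j-\tau_{j-L+1}+O(L\log\tau_j).$$
Since $\tau_{j-L+1}\le\epsilon\tau_j/2$, the ratio bounds hold. Inequality (10) follows for $j+1$, which completes the induction. We have also shown that

$$z_k(t)=t-\tau_k+O(L\log t)\qquad\text{for }t\in[\tau_j,\tau_{j+1}],\quad j-L+2\le k\le j+1.\tag{11}$$

Together with $z_{k+L}=-z_k$, this proves the first assertion of the theorem.

**Crossing windows.** Put $t_0=1.2R$ and $I_j=[0.9\tau_j,1.1\tau_j]$ for $j\ge1$. The *windows of $k$* are the intervals $I_j$ with $j\equiv k\pmod L$. By (11), $|z_k(t)|\ge t/20$ for all $t\ge t_0$ outside the windows of $k$.

On $[0.8\tau_j,1.1\tau_j]$ we have $z_{j-1}\ge\tau_j/5$. There, $\dot y_j\ge\epsilon/4$ whenever $u_j\le1-\epsilon/2$. Since $|y_j|\le\log t$, it follows that $u_j\ge1-\epsilon/2$ throughout $I_j$. Hence $|\dot z_k|\ge1-\epsilon$ on every window of $k$.

**Perturbations grow slowly.** At time $t_0$, add $\rho>0$ to all $2n$ coordinates. Let $D_k(t)$ be the resulting change in $z_k(t)$. All changes in $y$ and $z$ remain nonnegative, so (8) gives

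$$D_{k+1}(t)\le3\rho+2\int_{t_0}^t\big[\sigma(z_k+D_k)-\sigma(z_k)\big].\tag{12}$$

Define $\Lambda$ and $\gamma'$ by
$$\Lambda=\frac{2}{(1-\epsilon)(1-2^{-L})}+\epsilon=(2-\epsilon)^{1+\gamma'},$$
so that $0<\gamma'=O(\epsilon)$. Put $A=5/\epsilon$. Let $U_k(t)=A\rho\Lambda^j$, where $j\ge1$ is the least index with $j\equiv k\pmod L$ and $1.1\tau_j\ge t$. The ratio bounds give
$$U_k(t)\le A\rho\Lambda^L(t/R)^{1+\gamma'}.$$
Given a large $T$, take $\rho=c_1T^{-\gamma'}$, with $c_1$ independent of $T$ and so small that $U_k(t)\le t/40$ on $[t_0,5T]$.

We claim that $D_k<U_k$ on $[t_0,5T]$ for all $k$. Otherwise, let $t$ be the first time of failure, say $D_{k+1}(t)\ge U_{k+1}(t)=A\rho\Lambda^{j+1}$. The windows of $k$ that meet $[t_0,t]$ are among $I_j,I_{j-L},\dots$.

Since $\int_{\mathbb R}[\sigma(z+D)-\sigma(z)]\,dz=D$, the window $I_{j'}$ contributes at most $A\rho\Lambda^{j'}/(1-\epsilon)$ to the integral in (12). Outside the windows, the integrand at time $s$ is at most $U_k(s)\exp(-s/40)$. For large $R$, this contributes at most $\rho/2$. Therefore
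$$D_{k+1}(t)\le4\rho+A\rho\Lambda^j(\Lambda-\epsilon)<A\rho\Lambda^{j+1},$$
a contradiction. The same argument bounds the effect of subtracting $\rho$.

**Conclusion.** Consider the cube of half-side $\rho$ around the rotating trajectory's state at time $t_0$. By order preservation, every trajectory from this cube has $z$-coordinates within $t/40$ of the rotating trajectory for $t\le5T$.

Choose $j$ with $T\le0.8\tau_j\le3T$. By (11), on all these trajectories $z_j$ changes sign between $0.8\tau_j$ and $1.2\tau_j$. None of them is settled after elapsed time $T-t_0$.

The cube has volume $(2c_1)^{2n}T^{-2n\gamma'}$, and $2n\gamma'=O(n(2/3)^{n/2})\le2^{-n/4}$ for large $n$. Take $K$ to be the concentric cube of half-side $1$. ∎

### 6.4 Proof of Lemma 3.4: superlinear sensitivity

Fix $K$. All $o(\cdot)$ terms refer to large times and are uniform over initial states in $K$. Put $H(t)=t^{1+\gamma}$. The pair $(\eta,\delta)$ is the solution of (5) with initial variation $\mathbf 1$.

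The *limit flow* is (1) with $w\equiv w_\infty$. A point is *recurrent* if its orbit under this flow returns arbitrarily close to it at arbitrarily late times. On a face $F$ of $\Omega$, a skill is *frozen* if $u_k$ is identically $0$ or identically $1$, and *free* otherwise.

We first prove four auxiliary lemmas.

**Lemma 6.1 (Typical limit states).** *Take a sequence of trajectories from $K$ and intervals $[a_j,b_j]$ with $a_j\to\infty$ and $\inf_j b_j/a_j>1$. Let $\pi$ be a weak limit of their normalized occupation measures on these intervals. Then the support of $\pi$ contains a recurrent point $X$ with the following property. If $F$ is the face containing $X$ in its relative interior, then $G_k(\cdot,w_\infty)\equiv0$ on $F$ for every frozen skill $k$.*

*Proof.* On time intervals of fixed length, the trajectories follow the limit flow with error $o(1)$. Since $b_j-a_j\to\infty$, the measure $\pi$ is invariant under that flow.

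For continuous $\varphi$ on $[0,1]$, the product $\varphi(u_k)G_k$ is the time derivative of a Lipschitz function of $y_k$. Lemma 5.1(a) therefore gives $\int\varphi(u_k)G_k\,d\pi=0$. Let $\varphi$ decrease to the indicator of $\{0\}$, and then to that of $\{1\}$. By the boundary signs in (A1), $G_k=0$ holds $\pi$-almost everywhere on $\{u_k\in\{0,1\}\}$.

By Poincaré recurrence, we can choose a recurrent $X$ in the support with $G_k(X)=0$ for every frozen $k$. Such a $G_k$ has one sign on $F$, so its derivatives along $F$ vanish at $X$. These derivatives are spanned by the influences $\partial_{u_l}G_k$ with $l$ free and $\partial_fG_k$ with $\chi_f(X)>0$. By (A2) they vanish on all of $F$. ∎

**Lemma 6.2 (Old skill velocities are forgotten).** *For each fixed $\xi\in(0,1)$,*
$$\min_{t'\in[(1-\xi)t,\;t]}\big\|\Psi(t,t')\,|g(t')|\big\|=o(1).$$

*Proof.* Suppose the minimum exceeds some $c>0$ along a sequence of trajectories and times $t_j\to\infty$. Pass to a subsequence and apply Lemma 6.1 on $[(1-\xi)t_j,(1-\xi/2)t_j]$, obtaining $X$ and $F$.

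Along the limit orbit of $X$, solve $\dot E=JE$ with $E(0)=|G(X)|$. For frozen $k$, both $E_k(0)$ and row $k$ of $J$ vanish. So $E$ is supported on the free skills. If there are none, $E=0$. Otherwise (A1) gives
$$\frac d{dt}\|E\|\le-\Big(\min_{k\text{ free}}\frac{u_k(1-u_k)}{\omega_k}\Big)\|E\|.$$
The coefficient has infinite integral because $X$ is recurrent. Hence $\|E(s)\|<c$ for some $s$.

Since $X$ is in the support of $\pi$, there are times $t_j'$ in the chosen intervals at which the states converge to $X$. By continuous dependence, $\|\Psi(t_j'+s,t_j')|g(t_j')|\|<c$ for large $j$. By Lemma 5.1(b), this norm does not increase between $t_j'+s$ and $t_j$, a contradiction. ∎

**Lemma 6.3 (Velocity changes create sensitivity).** *Fix $a\in(0,1)$, and let $aT\le s<t\le T$ and $\lambda>0$. Suppose $\delta_f(\tau)\ge\lambda H(\tau)|v_f(\tau)|$ at every contest $(f,\tau)$ with $\tau\in[s/2,t]$. Then, for every $e$ and uniformly in $s,t,\lambda$,*
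$$\delta_e(t)-\delta_e(s)\ge\lambda\Big[(1-o(1))\int_s^tH\,|\dot v_e|-o(H(T))\Big].$$

*Proof.* Fix $\xi\in(0,1/2)$. Split $[s,t]$ into a bounded number of blocks $[s',t']$ with $t'\le(1+\xi)s'$. For one block, put $h=\lambda H((1-\xi)s')$. By Lemma 6.2, choose $\tau_0\in[(1-\xi)s',s']$ with $\|\Psi(s',\tau_0)|g(\tau_0)|\|=o(1)$.

For $\tau\in[\tau_0,t']$ and every $f$,

$$\chi_f\,(h|v_f|-\delta_f)\le h\exp(-\sqrt\tau).\tag{13}$$

Indeed, the left side is nonpositive at a contest. Elsewhere, $\chi_f\le\exp(-\sqrt\tau)$ and $|v_f|\le1$.

Put $\zeta(\tau)=C(\exp(-\sqrt\tau)+|\dot w(\tau)|)$ for a large constant $C$. Then $\int_{\tau_0}^\infty\zeta=o(1)$. Let $E$ solve $\dot E=JE+\zeta\,(1,\dots,1)^{\mathsf T}$ with $E(\tau_0)=|g(\tau_0)|$.

Apply variation of constants to the first equations of (5) and (6), using (13) and $\eta(\tau_0)\ge0$. This gives $h|g|-\eta\le hE$ on $[\tau_0,t']$. The second equations of (5) and (6) then give
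$$h|\dot v_e|-\dot\delta_e\le h(\alpha E)_e+h\zeta .$$

By the choice of $\tau_0$ and Lemma 5.1(b), $\|E(s')\|=o(1)$. A second use of Lemma 5.1(b) gives $\int_{s'}^{t'}(\alpha E)_e=o(1)$. Hence
$$\delta_e(t')-\delta_e(s')\ge h\Big(\int_{s'}^{t'}|\dot v_e|-o(1)\Big).$$
On the block, $\big(\tfrac{1-\xi}{1+\xi}\big)^2\lambda H(\tau)\le h\le\lambda H(T)$. Sum over the blocks, and let $\xi\to0$ sufficiently slowly as $T\to\infty$. ∎

**Lemma 6.4 (Long near-ties amplify sensitivity).** *There is $c>0$ such that the following holds for all large $T$ and all $h>0$. If $|v_e|\le\mu/2$ on $[T/4,3T/4]$, and $\delta_f(\tau)\ge h$ at every contest $(f,\tau)$ in this interval, then $\delta_e(T)\ge c\,hT$.*

*Proof.* Let $\iota$ be the all-ones vector indexed by comparisons. Along the limit orbit of $X\in\Omega$, solve $\dot E=JE+\beta\iota$ with $E(0)=0$, and put
$$\mathcal I(X)=\int_0^1(\alpha E+\phi\iota)_e .$$
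The function $\mathcal I$ is continuous and nonnegative.

On $[T/4,3T/4]$ we have $\chi_f\delta_f\ge h(\chi_f-o(1))$ and $\eta\ge0$. Write $X(\tau)$ for the state at time $\tau$. By (5), for $\tau\in[T/4,3T/4-1]$,
$$\delta_e(\tau+1)-\delta_e(\tau)\ge h\big(\mathcal I(X(\tau))-o(1)\big).$$
The integral of the left side over these $\tau$ is at most $\delta_e(T)$. So it suffices to show that the time average of $\mathcal I$ is bounded below by a positive constant.

Suppose instead that this average tends to $0$ along a sequence. We obtain a limit measure on whose support $\mathcal I=0$ and $|V_e|\le\mu/2$. Take $X$ and $F$ from Lemma 6.1, and set $w=w_\infty$ for the rest of the proof.

Call $f$ *live* if $\chi_f(X)>0$. Form a graph on the live comparisons, the free skills and a separate target node $e$. Draw an edge into a free skill or into the target when the corresponding influence is not identically zero on $F$. By (A2), the corresponding entry of $J,\beta,\alpha$ or $\phi$ is then positive along the whole orbit of $X$. A path from a live comparison to the target would make $\mathcal I(X)>0$, so there is no such path.

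Let $\mathcal A$ be the set of free skills from which the target can be reached. On $F$, the functions $V_e$ and $G_{\mathcal A}$ depend only on $u_{\mathcal A}$. Along the orbit of $X$ we thus have $\dot g_{\mathcal A}=J_{\mathcal{AA}}\,g_{\mathcal A}$. By (A1), $\|g_{\mathcal A}\|$ strictly decreases unless it is zero. Recurrence forces $G_{\mathcal A}(X)=0$.

Let $S$ be a pure profile in the $p$-part of $F$. The Poincaré–Miranda theorem gives a point of $F$ with $p=S$ at which $G_k=0$ for all free $k$. The frozen $G_k$ vanish there too, so $(u^S,S)\in F$.

By (A1), $G_{\mathcal A}$ is an injective function of $u_{\mathcal A}$ on $F$. So $X$ and $(u^S,S)$ have the same $u_{\mathcal A}$. Therefore $|V_e(X)|=|V_e(u^S,S)|\ge\mu$, a contradiction. ∎

*Proof of Lemma 3.4.* Put
$$b=\frac\mu{16},\qquad \nu=\frac{\mu^2}{128},\qquad \varepsilon_0=\Big(\frac\mu{30}\Big)^{3N+2},\qquad \varepsilon_j=\Big(\frac3\nu\Big)^j\varepsilon_0 .$$
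Then $\gamma=\varepsilon_0^2$, and direct substitution gives

$$7\varepsilon_N\le\nu\,(b/2)^N.\tag{14}$$

For $s\in[\varepsilon_0,1]$ we also have $s^\gamma\ge1-\varepsilon_0^2\log(1/\varepsilon_0)\ge1-0.4\,\varepsilon_0$.

Fix a trajectory and a horizon $T^*$. Consider the contests with time at most $T^*$, assuming there are some, and define
$$\mathcal R(e,t)=\frac{\delta_e(t)}{H(t)\max(|v_e(t)|,\nu)}.$$
By compactness, $\mathcal R$ attains a minimum $\lambda>0$ on these contests. Call such a contest *$\varepsilon$-tight* if $\mathcal R\le(1+\varepsilon)\lambda$.

We show that the minimum is attained before a time $T_0$ that depends only on $K$ and the model. Since $\delta_e\ge1$, this gives $\lambda\ge1/H(T_0)$. Then $\delta_e(t)\ge\nu H(t)/H(T_0)$ at every contest, as required.

Let $\varepsilon\in[\varepsilon_0,\varepsilon_N]$, and let $(e,T)$ be an $\varepsilon$-tight contest with $T$ large. Rescale by setting
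$$Z(s)=z_e(sT)/T,\qquad Q(s)=sZ'(s)-Z(s)\qquad(0\le s\le1).$$
Then $|Z'|\le1$, both $Z(0)$ and $Z(1)$ are $o(1)$, and $Q'=sZ''$. Put
$$\Upsilon=\int_{\varepsilon_0}^1|Q'|,\qquad \Upsilon_0=\int_b^{1-b}|Q'|,\qquad q=\max(|Z'(1)|,\nu).$$

**Step 1: $\Upsilon_0\ge2\nu$.** Suppose $|Z'|\le\mu/2$ on $[1/4,3/4]$. Lemma 6.4 with $h=\lambda\nu H(T/4)$ would give $\delta_e(T)>2\lambda H(T)$ for large $T$, contradicting tightness. So $|Z'|>\mu/2$ somewhere in $[1/4,3/4]$.

If $\int_b^{1-b}|Z''|<\mu/4$, then $Z'$ has one sign and modulus at least $\mu/4$ on $[b,1-b]$. This gives
$$|Z(1)-Z(0)|\ge(1-2b)\mu/4-2b\ge3\mu/32,$$
which is false for large $T$. Hence $\Upsilon_0\ge b\mu/4=2\nu$.

**Step 2: $Q$ is nearly monotone.** Apply Lemma 6.3 on $[\varepsilon_0T,T]$ and divide by $\lambda H(T)$. Using the bound on $s^\gamma$ and tightness, we get
$$(1-\varepsilon/2)\,\Upsilon-o(1)\le(1+\varepsilon)\,q.$$
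Since $q\le1$, this implies $\Upsilon\le q+2\varepsilon$. Now $\Upsilon\ge2\nu$ and $2\varepsilon<\nu$, so

$$q=|Z'(1)|>\nu.\tag{15}$$

Replacing $Z$ by $-Z$ if necessary, assume $Z'(1)=q$. For large $T$ we have $|Q(\varepsilon_0)|\le2\varepsilon_0+o(1)\le\frac52\varepsilon$ and $Q(1)=q+o(1)$. Thus

$$q-3\varepsilon\le Q(1)-Q(\varepsilon_0)\le\Upsilon\le q+2\varepsilon.\tag{16}$$

So the total decrease of $Q$ on $[\varepsilon_0,1]$ is at most $\frac52\varepsilon$. In particular, $Q\ge-5\varepsilon$ there.

**Step 3: the comparison $e$ has no $\varepsilon$-tight contest at a time $s_1T$ with $(b/2)^N\le s_1\le1-b$.** Suppose it has one. Then $Z(s_1)=o(1)$, and (15) applied to that contest gives $|Z'(s_1)|>\nu$. Hence $|Q(s_1)|\ge\nu s_1-o(1)$.

By (14), $\nu s_1\ge7\varepsilon$. Since $Q\ge-5\varepsilon$, the value $Q(s_1)$ must be positive. Step 2 then gives $Q\ge\nu s_1/2$ on $[s_1,1]$. Because $(Z/s)'=Q/s^2$,
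$$Z(1)-\frac{Z(s_1)}{s_1}\ge\frac{\nu(1-s_1)}2\ge\frac{\nu b}2 .$$
The left side is $o(1)$, a contradiction.

**Step 4: some contest in $[bT/2,(1-b)T]$ is $(3\varepsilon/\nu)$-tight.** Suppose not. Then Lemma 6.3 applies on $[bT,(1-b)T]$ with $\lambda(1+3\varepsilon/\nu)$ in place of $\lambda$. It applies with $\lambda$ on $[\varepsilon_0T,bT]$ and on $[(1-b)T,T]$. Adding the three estimates and arguing as in Step 2 gives
$$\Upsilon+\frac{3\varepsilon}\nu\,\Upsilon_0\le q+2\varepsilon .$$
By Step 1, $\Upsilon\le q-4\varepsilon$. This contradicts (16).

**Step 5: conclusion.** Suppose the minimum $\lambda$ is attained at a sufficiently large time. That contest is $\varepsilon_0$-tight. Apply Step 4 repeatedly, $N$ times. We obtain $N+1$ contests, the $j$-th of which is $\varepsilon_j$-tight for $j=0,\dots,N$. The ratio of each time to the preceding one lies in $[b/2,1-b]$, so all these times are large.

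Two of the contests involve the same comparison. Both are $\varepsilon_N$-tight, and the ratio of their times lies in $[(b/2)^N,1-b]$. This contradicts Step 3 with $\varepsilon=\varepsilon_N$. ∎

## 7 Omitted details from Section 4

### 7.1 Proof of Theorem 4.1(a): no negative cycles

We use the cascade reduction of [1]. In a strongly connected component of $\Gamma$, fix a root. All directed paths from the root to a given node have the same sign. Indeed, adding a fixed return path to any of them gives a closed walk, which decomposes into positive cycles.

Flip every node for which this sign is negative. For a skill, replace $(u_k,G_k)$ by $(1-u_k,-G_k)$. For a task, reverse the order of its levels. Flips preserve the form (1), conditions (A1)–(A3) and lock-in. Afterwards, every edge inside a component is positive.

Order the components so that all other edges point forward, and argue by induction. The first few components form a closed subsystem. Fix an initial state of this subsystem that locks in with finite total variation, and append its trajectory to $w$.

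The next component is then a model of the form (1) with positive transfer. It inherits (A1), since deleting off-diagonal terms preserves dominance. It inherits (A2), since the earlier components converge to a point in the relative interior of one of their faces. It inherits (A3), since by uniqueness its equilibrium skill vectors are restrictions of the vectors $u^S$ of the full model.

If this component contains a task, Theorem 3.1 shows that almost every one of its initial states locks in. If it contains none, Lemma 5.2 applies directly. In both cases the total variation is finite by Lemma 5.2. The set of states that lock in is Borel, so Fubini's theorem completes the induction. ∎

### 7.2 Proof of Theorem 4.1(b): a negative cycle through a task

Write $x_j\in[0,1]$ for the variable at node $j$, which is a skill gap or a delegation level. An edge leaving $j$ carries the signal $x_j$ if it is positive, and $1-x_j$ if it is negative. Fix $0<\varepsilon<1/(6(n+m))$.

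Let $D_j$ be a weighted sum of the signals entering $j$. Edges of the negative cycle get weight $1-2\varepsilon$. The other edges entering any node get positive weights with total at most $\varepsilon$. Define
$$G_k=D_k-u_k,\qquad \ell_{i0}=D_i,\qquad \ell_{i1}=w_i,\qquad \kappa_i=1,$$
with constants $w_i\in[1/3,2/3]$. This model has pattern $\Gamma$.

The matrix $M$ of skill-to-skill weights has row sums below $1$. So (A1) holds with $\omega^{\mathsf T}=(1,\dots,1)(I-M)^{-1}$. The influences are constant, so (A2) holds. Choosing each $w_i$ outside a finite set gives (A3).

Suppose $S$ is stable. At $(u^S,S)$, each $D_j$ on the cycle is within $2\varepsilon$ of the signal from its predecessor, and each skill has $u_k=D_k$. Follow the cycle from a task $i$ to the next task $i'$. If this segment is positive, $D_{i'}$ is at distance less than $1/3$ from $S_i$. If it is negative, $D_{i'}$ is at distance less than $1/3$ from $1-S_i$.

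Stability forces $S_{i'}=S_i$ in the first case and $S_{i'}=1-S_i$ in the second. Going once around the negative cycle gives $S_i=1-S_i$, which is impossible.

So no profile is stable. By (A3), an interior trajectory can lock in only to a stable profile. This is the converse argument in Lemma 5.2, which does not use positive transfer. Hence no interior state locks in. ∎

## 8 Conclusions, limitations, and future work

Under (A1)–(A3) and positive transfer, the single separatrix of [11] extends to networks of tasks, with at most one separatrix for each threshold. Two things change in passing from one task to many. Exceptional learners may cycle forever, and the unsettled volume may decay only as a very small power of time. With substitution, almost-everywhere lock-in survives as long as the interactions contain no negative directed cycle.

The analysis is deterministic and needs the assistance levels of each task to be totally ordered. Condition (A1) excludes skill systems that have several equilibria at fixed delegation. In model (2), condition (A3) excludes an AI whose loss tends to zero.

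We prove Lipschitz regularity of the separatrices, not differentiability. The separatrix and rate theorems require positive transfer. Theorem 4.1 classifies sign patterns, so a particular model with a negative cycle may still lock in. It remains open which transfer networks have exponentially decaying unsettled volume, and how noise changes the slow settling of the ring.
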